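# One Projection and One Trial Step: A Short Proof of Linear Convergence for Guarded Block Transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum-margin separator of two point sets is determined by the nearest points of their convex hulls. Gupta recently showed that *guarded block transfers* approach the hull distance at a linear rate. Every iteration that is not a drop reduces the error by the fraction $\rho=\frac1{16}(\delta/M)^2$, where $\delta$ is the pyramidal width and $M$ the diameter. That proof imports the width inequality of Lacoste-Julien and Jaggi and treats clipped and interior line searches separately. We prove the whole theorem, for every block size and both schedules, in under a page from the definition of $\delta$. One projection onto a cone gives the width inequality, and one trial step length gives the contraction. No Frank–Wolfe result is quoted. A separate refinement raises the constant from $1/16$ to $1/2$.

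## 1 Introduction

A hard-margin SVM can be read off from a nearest pair of points in the convex hulls of its two classes [1]. A classical way to approach this pair is the Mitchell–Demyanov–Malozemov (MDM) step [10], which shifts weight between two points of one class. Working within Kalantari's Triangle Algorithm [8], Gupta [5] combines up to $k$ such shifts in one safeguarded step and proves that the method converges linearly.

That proof follows the usual Frank–Wolfe (FW) pattern, which has two costs. The first is geometric. Pyramidal width is defined through feasible directions, but the negative gradient need not be feasible. Bridging this difference is the central geometric theorem of [9], and [5] quotes it. The second cost is a case analysis. Estimating the optimal step gives the minimum of a quadratic and a linear expression in the gap, and each needs its own comparison with the error. We remove both costs. The contributions are:

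1. **The width inequality from its definition** (Lemma 1). Project the negative gradient onto the cone of feasible directions. The residual exposes a face, and on that face the definition of $\delta$ applies directly.
2. **Linear convergence from one trial step** (Lemma 2, Theorem 3). Compare the algorithm with a step whose length is proportional to the distance to the optimum. This length is always below one, and the resulting bound is exactly $\rho$ times the error.
3. **An eightfold larger constant** (Proposition 4). This is a by-product and is not needed for Theorem 3.

## 2 Setting

We follow the notation of [5]. The classes $V=\{v_i\}$ and $W=\{w_j\}$ are finite subsets of a Euclidean space. The *atoms* are the points of $A=\{v_i-w_j\}$, and $Z=\operatorname{conv}A$ has diameter $M$. The task is to minimise $F(z)=\frac12\|z\|^2$ over $Z$. Write $z^*$ for the minimiser and $h(z)=F(z)-F(z^*)$ for the error.

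An iterate is given by probability vectors $\alpha,\beta$ through
$$p=\sum_i\alpha_iv_i,\qquad q=\sum_j\beta_jw_j,\qquad z=p-q=\sum_{i,j}\alpha_i\beta_j(v_i-w_j).$$
Put $g=-z$ and $e=z^*-z$. Any displacement $d$, feasible or not, lowers $F$ by
$$\Delta(d):=F(z)-F(z+d)=\langle g,d\rangle-\tfrac12\|d\|^2.\tag{1}$$
In particular $h(z)=\Delta(e)$.

**Gaps.** The pairwise gaps of the two sides, and the larger of them, are
$$G_V=\max_{v\in V,\ \alpha_i>0}\langle g,v-v_i\rangle,\qquad G_W=\max_{w\in W,\ \beta_j>0}\langle g,w_j-w\rangle,\qquad G=\max(G_V,G_W).$$

**Pyramidal width.** By definition [9, eqs. (8)–(9)], $\delta=\mathrm{PW}(A)$ is the largest number with the following property. Let $K$ be a face of $Z$, possibly $Z$ itself. Let $x$ be a convex combination, with positive weights, of a set $S\subseteq A\cap K$. Then
$$\delta\|\xi\|\le\max_{a\in A\cap K,\ b\in S}\langle\xi,a-b\rangle\qquad\text{for all }\xi\in\operatorname{cone}(K-x).\tag{2}$$
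Cauchy–Schwarz gives $\delta\le M$.

## 3 Guarded block transfers

We recall the step of [5] on side $V$. Replacing $(V,W)$ by $(-W,-V)$ gives the step on side $W$.

Score each point by $\langle g,\cdot\rangle$. Let $v_r$ have the highest score, and let $v_u$ have the lowest score among points of positive weight, so that $G_V=\langle g,v_r-v_u\rangle$. There are four candidate steps, each an exact line search:

| candidate | direction | step range |
|---|---|---|
| MDM | $v_r-v_u$ | $[0,\alpha_u]$ |
| toward | $v_r-p$ | $[0,1]$ |
| away | $p-v_u$ | $[0,\alpha_u/(1-\alpha_u)]$ |
| block | $\sum_j\gamma_j(v_{r_j}-v_{u_j})$ | $[0,1]$ |

The block matches at most $k$ high-scoring receivers $r_j$ with distinct low-scoring donors $u_j$. Its coefficient $\gamma_j\in[0,\alpha_{u_j}]$ is the line-search step of pair $j$ alone. A search is *clipped* if the upper end of its range stops it. An unclipped search minimises $F$ on its whole ray.

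**Algorithm 1** (one step [5]).

- **(a)** If the MDM search is unclipped, take the better of MDM and block.
- **(b)** Otherwise, examine the away search. If it is clipped, take it; this is a *drop*, and it sets $\alpha_u$ to zero. If it is unclipped, take the best of all four candidates.

The *gain* of a step is the amount by which it lowers $F$, and it is never negative. A step adds at most $k$ indices to the supports of $\alpha$ and $\beta$. A drop removes one index and adds none.

**Schedules.** A *one-sided* iteration takes one step, on a side whose gap is $G$. A *two-sided* iteration takes that step and, unless it was a drop, follows it with a step on the other side. In both schedules an iteration is called a drop when its first step is one.

## 4 Analysis

The two lemmas and the theorem are proved in Appendix A.

**Lemma 1 (Width inequality).** *At every iterate, $\delta\langle g,e\rangle\le2G\|e\|$.*

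**Lemma 2 (Trial steps).** *A step that is not a drop, taken on a side with gap $G$, satisfies*
$$\mathrm{gain}\ge\tfrac12\left(\theta G-\theta^2M^2\right)\qquad\text{for every }\theta\in[0,1].$$

We leave $\theta$ free. Maximising over it would bring back the distinction between an interior and a boundary optimum.

**Theorem 3 (Global linear convergence; Gupta [5]).** *Let $k\ge1$, and put $\kappa=k$ for the one-sided schedule and $\kappa=2k$ for the two-sided schedule. Start from any pair $(v_i,w_j)$, and let $h_t$ be the error after $t$ iterations. On each iteration that is not a drop,*
$$h_{t+1}\le(1-\rho)h_t,\qquad\rho=\tfrac1{16}(\delta/M)^2.$$
*If the first $T$ iterations consist of $T_{\rm drop}$ drops and $T_{\rm good}$ others, then*
$$T_{\rm drop}\le\kappa T_{\rm good}\qquad\text{and}\qquad h_T\le h_0(1-\rho)^{T/(\kappa+1)}.$$

The bounds stated in [5] are $\kappa T_{\rm good}+s_0$ for the count and $(T-s_0)/(\kappa+1)$ for the exponent, with $s_0=2$. Both follow at once.

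The contraction is Lemma 2 at $\theta=\delta\|e\|/(4M^2)$. At that value, Lemma 1 turns the two terms of the bound into $\rho$ times the two terms of $h(z)=\Delta(e)$.

**Proposition 4 (Sharper constant).** *Theorem 3 remains true with $\rho=\frac12(\delta/M)^2$.*

Appendix B gives the proof. No coefficient above $1$ is possible, since $\delta=M$ when $A$ has two points.

## 5 Related work

The algorithm and Theorem 3 are due to Gupta [5], whose proof is the only earlier one we know. The inequality in Lemma 1 is a case of [9, Thm. 3]; other treatments are in [2, 12, 14]. The closest to ours is Rinaldi and Zeffiro's [14, Lemma 3.1], which also uses Moreau's cone decomposition [11]. Splitting a pairwise direction into toward and away parts, and counting drops by support size, are standard in the analysis of away steps [4, 9] and are used in [5]. Comparing a line search with a prescribed step is also standard [3, 7]. Appendix C gives a closer comparison.

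## 6 Conclusion

The linear rate of guarded block transfers follows from the definition of pyramidal width, the nearest-point property of a convex cone and identity (1). The argument needs no descent through faces, facial-distance formula or FW duality gap, and it has no separate case for a full toward step. Limitations: like the proof in [5], it assumes exact scans of fixed point sets; it does not show that larger blocks are faster; and the best coefficient in $\rho$ is only located in $[\frac12,1]$.

## References

1. K. P. Bennett and E. J. Bredensteiner. Duality and geometry in SVM classifiers. *ICML*, 2000.
2. G. Braun, A. Carderera, C. W. Combettes, H. Hassani, A. Karbasi, A. Mokhtari and S. Pokutta. *Conditional Gradient Methods*. arXiv:2211.14103.
3. D. Garber and O. Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. *NIPS*, 2016.
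4. J. Guélat and P. Marcotte. Some comments on Wolfe's 'away step'. *Math. Program.* 35, 1986.
5. M. Gupta. Guarded block transfers for polytope distance: linear convergence with explicit constants and gap-certified screening for SVM training. arXiv:2610.15829, 2026.
6. G. Iommazzo, D. Martínez-Rubio, F. Criado, E. Wirth and S. Pokutta. Linear convergence of the Frank–Wolfe algorithm over product polytopes. arXiv:2505.11259.
7. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
8. B. Kalantari. A characterization theorem and an algorithm for a convex hull problem. *Ann. Oper. Res.* 226, 2015.
9. S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. *NIPS*, 2015. arXiv:1511.05932.
10. B. F. Mitchell, V. F. Demyanov and V. N. Malozemov. Finding the point of a polyhedron closest to the origin. *SIAM J. Control* 12, 1974.
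11. J.-J. Moreau. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *C. R. Acad. Sci. Paris* 255, 1962.
12. J. Peña and D. Rodríguez. Polytope conditioning and linear convergence of the Frank–Wolfe algorithm. *Math. Oper. Res.* 44, 2019. arXiv:1512.06142.
13. J. Peña and E. Wirth. Calculus of the facial distance. arXiv:2608.28971, 2026.
14. F. Rinaldi and D. Zeffiro. Avoiding bad steps in Frank–Wolfe variants. *Comput. Optim. Appl.* 84, 2023. arXiv:2012.12737.

Result numbers refer to the arXiv versions.

## Appendix A. Proofs

**Conventions.** We assume $M>0$, since otherwise there is nothing to solve. Both class hulls have diameter at most $M$, because $Z$ contains translates of $\operatorname{conv}V$ and $-\operatorname{conv}W$. A side with zero gap takes the null step, for which Lemma 2 is trivial. A zero away direction, as when $\alpha_u=1$, counts as an unclipped null step.

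**Proof of Lemma 1.** The cone $C=\operatorname{cone}(Z-z)$ is generated by the finite set $A-z$, so it is closed and convex. Let $\bar g$ be the point of $C$ nearest to $g$, and put $\nu=g-\bar g$. Then $\langle\nu,c-\bar g\rangle\le0$ for all $c\in C$. Taking $c=0$ and $c=2\bar g$ gives
$$\langle\nu,\bar g\rangle=0,\qquad\text{and hence}\qquad\langle\nu,y-z\rangle\le0\quad\text{for all }y\in Z.\tag{3}$$

Thus $K=\{y\in Z:\langle\nu,y-z\rangle=0\}$ is a face of $Z$. It contains $z$, and therefore every atom $v_i-w_j$ with $\alpha_i\beta_j>0$. Write $\bar g=\lambda(\bar y-z)$ with $\lambda>0$ and $\bar y\in Z$. By (3), $\bar y\in K$.

So (2) applies with $x=z$ and $\xi=\bar g$. It gives atoms $a=v-w$ and $b=v_i-w_j$ in $K$, with $\alpha_i\beta_j>0$, such that
$$\delta\|\bar g\|\le\langle\bar g,a-b\rangle=\langle g,a-b\rangle=\langle g,v-v_i\rangle+\langle g,w_j-w\rangle\le2G.$$
The first equality holds because $\langle\nu,\cdot\rangle$ is constant on $K$. Finally, (3) at $y=z^*$ gives
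$$\langle g,e\rangle\le\langle\bar g,e\rangle\le\|\bar g\|\,\|e\|.\tag{4}$$
Multiply (4) by $\delta$. ∎

**Proof of Lemma 2.** By symmetry, let the side be $V$. Write $v_r-v_u=d_1+d_2$, where
$$(d_1,d_2)=(v_r-v_u,\ 0)\ \text{ in case (a)},\qquad(d_1,d_2)=(v_r-p,\ p-v_u)\ \text{ in case (b)}.$$
Each nonzero $d_i$ is the direction of a candidate that the algorithm compares. That candidate's search either ranges over $[0,1]$ or is unclipped, and so optimal on its whole ray. Hence $\mathrm{gain}\ge\Delta(\theta d_i)$, whether or not $z+\theta d_i$ is feasible. The same is trivially true if $d_i=0$.

Average these two inequalities using (1), $\langle g,d_1+d_2\rangle=G$ and $\|d_i\|\le M$. ∎

**Proof of Theorem 3.** Put $\theta=\delta\|e\|/(4M^2)$. Since $\delta\le M$ and $\|e\|\le M$, we have $\theta\in[0,\frac14]$. By Lemma 2, Lemma 1 and (1), the first step of a non-drop iteration satisfies
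$$\mathrm{gain}\ \ge\ \frac{\delta\,G\|e\|}{8M^2}-\frac{\delta^2\|e\|^2}{32M^2}\ \ge\ \frac{\delta^2}{16M^2}\Big(\langle g,e\rangle-\tfrac12\|e\|^2\Big)\ =\ \rho\,h(z).$$
No step increases $F$. The contraction therefore holds in both schedules, and $h_T\le h_0(1-\rho)^{T_{\rm good}}$.

The quantity $|\operatorname{supp}\alpha|+|\operatorname{supp}\beta|$ starts at its least possible value, $2$. A drop iteration lowers it by one, and any other iteration raises it by at most $\kappa$. Hence $T_{\rm drop}\le\kappa T_{\rm good}$, which gives $T_{\rm good}\ge T/(\kappa+1)$. ∎

**Remark.** The known fact that $\delta>0$ [9] also follows directly from (2). For fixed $K$ and $S$, every admissible $\xi$ lies in the closed cone generated by the differences $a-b$. A unit vector of that cone has positive inner product with some generator. Compactness gives a positive lower bound, and there are only finitely many pairs $(K,S)$.

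## Appendix B. A sharper constant

We prove Proposition 4 by tightening each lemma.

**The larger side gap suffices.** We claim that
$$\delta\langle g,e\rangle\le G\|e\|.\tag{5}$$
Keep $K$ and $\bar g=\lambda(\bar y-z)$ from the proof of Lemma 1. Let $a=v-w$ maximise $\langle\bar g,\cdot\rangle$ over $A\cap K$, and move the base point to
$$x=\tfrac12(z+a)=\tfrac12\sum_i\alpha_i(v_i-w)+\tfrac12\sum_j\beta_j(v-w_j).$$
Since $x\in K$, the set $S$ of atoms with positive weight in this expression lies in $K$. Also
$$\bar g=2\lambda\big(\tfrac12(\bar y+a)-x\big)\in\operatorname{cone}(K-x).$$
By (2), some $b\in S$ satisfies $\delta\|\bar g\|\le\langle\bar g,a-b\rangle=\langle g,a-b\rangle$. Now $a-b$ is either $v-v_i$ with $\alpha_i>0$ or $w_j-w$ with $\beta_j>0$. So $\delta\|\bar g\|\le G$, and (4) gives (5).

**The toward step makes up for a clipped transfer.** Put $\varphi(\theta)=\theta G-\frac12\theta^2M^2$. Under the hypotheses of Lemma 2, we claim that
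$$\mathrm{gain}\ge\tfrac12\varphi(\theta)\qquad\text{for every }\theta\in[0,1].\tag{6}$$
In case (a), or if $\theta\le\alpha_u$, the MDM candidate gains at least $\max(\varphi(\theta),0)$, which is enough.

Otherwise we are in case (b) with $c:=\alpha_u<\theta\le1$. The away search is unclipped and $\|p-v_u\|\le(1-c)M$, so
$$\langle g,p-v_u\rangle\le\frac{c}{1-c}\|p-v_u\|^2\le cM^2.$$
Hence $\langle g,v_r-p\rangle\ge G-cM^2$. Comparing with the MDM step of length $c$ and the toward step of length $\theta-c$ gives
$$2\,\mathrm{gain}\ \ge\ cG-\tfrac12c^2M^2+(\theta-c)(G-cM^2)-\tfrac12(\theta-c)^2M^2\ =\ \varphi(\theta).$$

**Proof of Proposition 4.** Take $\theta=\delta\|e\|/M^2\in[0,1]$ in (6). By (5) and (1),
$$\mathrm{gain}\ge\frac{\delta^2}{2M^2}\Big(\langle g,e\rangle-\tfrac12\|e\|^2\Big)=\frac{\delta^2}{2M^2}\,h(z).$$
The drop count is unchanged. ∎

## Appendix C. Extended related work

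**The width inequality.** Lacoste-Julien and Jaggi [9] show that when the negative gradient is infeasible, the best-aligned feasible direction lies on a facet. They project onto that facet and repeat until the direction is feasible. Peña and Rodríguez [12, Prop. 1, Thms. 1–2] start from the best constant in the inequality. They identify it with $\delta$ through linear programming duality and a formula for the facial distance.

Rinaldi and Zeffiro [14, Lemma 3.1] already state our intermediate bound, that the pairwise gap over $Z$ is at least $\delta\|\bar g\|$. Their proof rests on the facial-distance formula and a further lemma on maximal feasible steps. Our proof uses the other half of Moreau's decomposition, the residual $\nu$, to name the face on which (2) applies. This replaces both the repeated projection and the equivalence theorem.

**The progress estimate.** The proof in [5] first bounds the gain by
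$$\min\big((g^{\rm PW})^2/(32M^2),\ g^{\rm PW}/8\big),\qquad g^{\rm PW}=G_V+G_W,$$
treating the MDM, away, interior toward and full toward steps in turn. It then needs $g^{\rm PW}\ge\delta\sqrt{2h}$ for the first term and $g^{\rm PW}\ge h$ for the second. Full steps also have their own case in [12, Thm. 4] and [14, Prop. 3.2].

Prescribed steps that shrink with a bound on the error appear in [3]. Tying the step to $\|e\|$ itself lets (1) finish the argument, so neither inequality between $g^{\rm PW}$ and $h$ is needed.

**Product structure.** The point $x$ in Appendix B mixes atoms that differ from a fixed atom on one side only. Peña and Wirth [13, Thm. 3.1] use similar mixtures to compute the facial distance of a Cartesian product, extending [6]. Here the mixture is applied to a Minkowski difference, where it shows that stepping on one side loses nothing in the width inequality.
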